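# SAFE ONLINE BIDDING WITHOUT LYAPUNOV DRIFT: A SHORT PROOF FOR THE LOOK-AHEAD FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Guo et al. (2026) on bidding under budget and return-on-investment (ROI) constraints. That theorem asserts $O(\mathcal E_r+(\nu^*/\rho)\mathcal E_c)$ regret and $O(\mathcal E_r+\mathcal E_c)$ anytime ROI violation for the algorithm L2FOB, where $\mathcal E_r,\mathcal E_c$ are cumulative estimation errors, $\rho$ is the budget per round and $\nu^*$ is the benchmark reward. We replace its Lyapunov analysis by one comparison inequality and one counting step.

The theorem also needs a correction. As printed, it is false for context-dependent costs, because its proof drops two terms. We keep these terms, so our bounds hold for the original algorithm under the original assumption, and they are the claimed bounds when the terms vanish. They vanish whenever the cost depends only on the bid, as in first-price auctions. For arbitrary costs, a small change to the decision rule restores the ROI bound, and restores the regret bound up to a term that no algorithm can avoid.

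## 1 Introduction

An advertiser in repeated auctions has to learn the value of its bids while spending a fixed budget and meeting a profitability target. The two constraints behave differently. Exhausting the budget ends the campaign, whereas an ROI deficit can be repaid later. A guarantee must therefore account both for the reward lost by stopping early and for the deficit at every intermediate time.

Earlier work treats budgets (Balseiro & Gur, 2019; Wang et al., 2023) and ROI constraints (Castiglioni et al., 2022) mainly by primal–dual methods. Guo et al. (2026) introduced L2FOB, which handles both with general regression oracles and without Slater's condition. Their Theorem 1 states that

$$\mathrm{Regret}(T)=O\Big(\mathcal E_r+\frac{\nu^*}{\rho}\mathcal E_c\Big),\qquad \mathrm V_{\rm ROI}(t)=O(\mathcal E_r+\mathcal E_c)\quad\text{for all }t\in[T].\tag{1}$$

Their argument is the only earlier one we know of. It passes through a drift lemma, a joint bound on drift and regret, a bound on cross terms, and a second-moment stability lemma. Optimistic algorithms that impose the estimated constraints directly need no such machinery (Agrawal & Devanur, 2014; Vijayan et al., 2025; Ben Yahmed, 2026). This suggests a question:

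*Can the guarantees of L2FOB be read directly from its decision rule?*

We show that they can. Our contributions are the following.

- **A short proof.** The chosen bid scores at least as well as any other bid, so its penalty is bounded. Once a queue has recorded one unit of violation, each further unit incurs a penalty of at least $2T$. The total recorded violation is therefore constant. Section 4.1 gives the complete argument and uses no outside result.
- **The correct statement.** We cannot prove (1) in its literal generality, because an instance with two contexts refutes it. Theorem 1 gives (1) with two explicit correction terms, both of which the original proof treats as zero.
- **Recovering the claimed rates.** For context-free costs, (1) holds for L2FOB unchanged. For arbitrary costs, it holds for an averaged decision rule whenever $\mathcal E_c=\Omega(\sqrt B)$, where $B$ is the budget. That restriction is necessary.

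Appendix A credits the earlier ideas that we use.

## 2 Model and Preliminaries

We follow the model of Guo et al. (2026) and make its conventions explicit.

**Bidding under constraints.** In round $t\in[T]$, a context $v_t$ is drawn from a known distribution, independently of the past. The bidder chooses $b_t$ and receives noisy observations of the reward $r(v_t,b_t)\in[-R,R]$ and the cost $c(v_t,b_t)\in[0,C]$. The original model has nonnegative rewards and bids in $\mathbb R^+$; we allow any action set.

The budget is $B=\rho T>0$ and the ROI target is $\gamma>0$. Play stops at the first round $\tau$ with $\sum_{t\le\tau}c(v_t,b_t)\ge B$. Let $A$ be the event that such a round exists, and set $\tau=T$ otherwise.

We write $\mathbb E_t$ for expectation given the history before $v_t$ is drawn. *Omitting the context means averaging over a fresh context with the bid held fixed:*

$$f(b):=\mathbb E_v[f(v,b)].$$

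**Assumptions and baselines.** Let $b^*$ solve

$$\nu^*=\max_b\ r(b)\quad\text{s.t.}\quad c(b)\le\rho,\quad \gamma c(b)\le r(b).\tag{2}$$

Note that $0\le\nu^*\le R$. The performance measures are

$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r(v_t,b_t),\qquad \mathrm V_{\rm ROI}(t)=\mathbb E\sum_{s\le t\wedge\tau}\big(\gamma c(v_s,b_s)-r(v_s,b_s)\big).$$

**Assumption 1.** *The estimates $\hat r_t,\check c_t$ are computed from the rounds before $t$. There are deterministic radii $\varepsilon^r_t,\varepsilon^c_t$ and an event $\omega$ of probability at least $1-p$ on which, for all $t,v,b$,*

$$0\le\hat r_t(v,b)-r(v,b)\le2\varepsilon^r_t,\qquad 0\le c(v,b)-\check c_t(v,b)\le2\varepsilon^c_t.\tag{3}$$

This is the original oracle assumption, written in terms of its confidence bounds. Put $\mathcal E_r=\sum_{t\le T}\varepsilon_t^r$ and $\mathcal E_c=\sum_{t\le T}\varepsilon_t^c$. We take any $p\le1/T$; the original proof takes $p=T^{-4}$.

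Constants in $O(\cdot)$ depend only on $R,C,\gamma$. As in the original, (1) absorbs additive constants, which amounts to reading $\mathcal E_r,\mathcal E_c\ge1$. Maximizers are assumed to exist and to be chosen measurably.

**Two correction terms.** Define

$$Z_t=\sum_{s\le t\wedge\tau}\big(c(v_s,b_s)-c(b_s)\big),\qquad D_t=\mathbb E[Z_t],\qquad D=\mathbb E[Z_T\mathbb I_A].\tag{4}$$

Appendices E.4 and E.5 of Guo et al. (2026) use the rule $\mathbb E f(v_t,b_t)=\mathbb E f(b_t)$, and E.4 treats $A$ as certain. Granting these two steps gives $D_t=D=0$. Neither is valid in general, since $b_t$ depends on $v_t$ and the budget need not run out.

## 3 The Bidding Algorithm

We recall L2FOB with its stated parameters $\Phi(x)=x^2$ and $\eta_\rho=\eta_\gamma=\sqrt T$. We only rescale the queues, writing $G_t=Q_\rho(t)/\sqrt T$ and $H_t=Q_\gamma(t)/\sqrt T$.

**Algorithm 1** (L2FOB; Guo et al., 2026). Set $G_0=H_0=0$. In each round $t\le\tau$:

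1. Form the estimated violations and the look-ahead penalty
$$g_t(b)=\big(\check c_t(b)-\rho\big)^+,\qquad h_t(b)=\big(\gamma\check c_t(b)-\hat r_t(b)\big)^+,$$
$$P_t(b)=2T\big(G_{t-1}+g_t(b)\big)g_t(b)+2T\big(H_{t-1}+h_t(b)\big)h_t(b).$$
2. Observe $v_t$ and bid
$$b_t\in\arg\max_b\ \{\hat r_t(v_t,b)-P_t(b)\}.\tag{5}$$
3. Set $G_t=G_{t-1}+g_t(b_t)$ and $H_t=H_{t-1}+h_t(b_t)$, and update the estimates.

For context-dependent costs we also consider the **averaged rule**. It replaces $\hat r_t(v_t,b)$ in (5) by $\hat r_t(b)$ and selects $b_t$ before seeing $v_t$. It can still use the context: take the actions to be policies $\pi$, with $f(v,\pi):=f(v,\pi(v))$. Assumption 1 is inherited, and (2) becomes the best feasible policy.

## 4 Main Results and Proof

**Theorem 1.** *Let Assumption 1 hold and put $K=1+R/2+\mathcal E_r/T$. Then L2FOB satisfies, for all $t\in[T]$,*

$$\mathrm{Regret}(T)\le2\mathcal E_r+2R+\frac{\nu^*}{\rho}\big(2\mathcal E_c+K+C+D\big),\tag{6}$$

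$$\mathrm V_{\rm ROI}(t)\le2\mathcal E_r+R+K+\gamma\big(2\mathcal E_c+C+D_t\big).\tag{7}$$

*In particular, (1) holds if $D$ and all $D_t$ are zero, or merely $O(\mathcal E_c)$. The same statements hold for the averaged rule.*

The next two statements describe the correction terms. They are proved in Appendix C and play no part in the proof of Theorem 1.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $c(v,b)$ does not depend on $v$, then L2FOB satisfies (1). The reward may depend on $v$ arbitrarily.*

*(ii) For arbitrary costs, the averaged rule satisfies the ROI bound in (1) and has regret $O\big(\mathcal E_r+\frac{\nu^*}{\rho}(\mathcal E_c+\sqrt B)\big)$.*

**Proposition 1.** *For every even $T$ there are instances with $R\le2$, $C=1$, $\rho=1/2$, $\gamma\le3$, $p=0$ and $\mathcal E_r=\mathcal E_c=1$ on which, respectively:*

*(i) L2FOB has $\mathrm{Regret}(T)=\mathrm V_{\rm ROI}(T/2)=T/2$;*

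*(ii) every bidding rule has $\mathrm{Regret}(T)\ge\sqrt B/4$.*

### 4.1 Proof of Theorem 1

Call round $t$ *good* if it is played and (3) holds in rounds $1,\dots,t$. The good rounds are $1,\dots,n$ for some $n\le\tau$. On $\omega$ we have $n=\tau$, so $\mathbb E[\tau-n]\le pT\le1$. Whether round $t$ is good is determined before $v_t$ is drawn. Hence inequalities under $\mathbb E_t$ can be summed over good rounds by the tower property.

**Lemma 1.** *In a good round,*

$$\text{(a)}\quad \nu^*+\mathbb E_tP_t(b_t)\le\mathbb E_t\,r(v_t,b_t)+2\varepsilon^r_t,\qquad\quad \text{(b)}\quad \mathbb E_t\,\hat r_t(b_t)\le\mathbb E_t\,r(v_t,b_t)+2\varepsilon^r_t.$$

*Proof.* Fix the past. For each value of $v_t$, the bid $b_t$ scores at least as much in (5) as any $b$. Averaging over $v_t$ and applying (3) gives, for all $b$,

$$\hat r_t(b)-P_t(b)\le\mathbb E_t\big[\hat r_t(v_t,b_t)-P_t(b_t)\big]\le\mathbb E_t\big[r(v_t,b_t)-P_t(b_t)\big]+2\varepsilon_t^r.\tag{8}$$

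For the averaged rule, the first inequality is the definition of $b_t$.

For (a), take $b=b^*$. By (2) and (3), $\hat r_t(b^*)\ge\nu^*$ and $g_t(b^*)=h_t(b^*)=0$, so $P_t(b^*)=0$.

For (b), note that the right side of (8) is one number, valid for every $b$. Take $b=b_t$ on the left, apply $\mathbb E_t$, and cancel $\mathbb E_tP_t(b_t)$, which is finite by (3). ∎

**Bounded queues.** Since $G_t$ is nondecreasing, the rounds with $G_t\le1$ add at most $1$ to it in total. Every other round has $P_t(b_t)\ge2TG_t\,g_t(b_t)\ge2Tg_t(b_t)$. Thus

$$G_n\le1+\frac1{2T}\sum_{t\le n}P_t(b_t),$$

and the same holds for $H_n$. Lemma 1(a) gives $\mathbb E_tP_t(b_t)\le R+2\varepsilon_t^r$ in good rounds, so

$$\mathbb E\,G_n\le K,\qquad\mathbb E\,H_n\le K.\tag{9}$$

**Constraint violation.** By (4),

$$\mathrm V_{\rm ROI}(t)=\gamma D_t+\mathbb E\sum_{s\le t\wedge\tau}\big(\gamma c(b_s)-r(v_s,b_s)\big).$$

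In a good round, (3) and the definition of $h_s$ give $\gamma c(b_s)\le\hat r_s(b_s)+h_s(b_s)+2\gamma\varepsilon_s^c$. By Lemma 1(b),

$$\mathbb E_s\big[\gamma c(b_s)-r(v_s,b_s)\big]\le\mathbb E_s\,h_s(b_s)+2\varepsilon_s^r+2\gamma\varepsilon_s^c.$$

By (9), the good rounds contribute at most $K+2\mathcal E_r+2\gamma\mathcal E_c$. The other rounds contribute at most $(\gamma C+R)\,\mathbb E[\tau-n]\le\gamma C+R$. This proves (7).

**Regret.** Drop the nonnegative penalty in Lemma 1(a) and sum over good rounds. The other rounds have expected total reward at least $-R$, so

$$\mathrm{Regret}(T)\le2\mathcal E_r+R+\nu^*\,\mathbb E[T-n].\tag{10}$$

In a good round, $c(b_t)\le\rho+g_t(b_t)+2\varepsilon_t^c$. On $\omega\cap A$ this gives

$$\rho T\le\sum_{t\le n}c(v_t,b_t)\le\rho n+G_n+2\mathcal E_c+Z_T.$$

On $\omega\setminus A$ we have $n=T$, and off $\omega$ we use $Z_T\ge-CT$. In all three cases,

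$$\rho(T-n)\le G_n+2\mathcal E_c+Z_T\mathbb I_A+(\rho+C)\,T\,\mathbb I_{\omega^c}.$$

Take expectations, use (9) and $pT\le1$, and substitute into (10). Since $\nu^*\le R$, this proves (6).

It remains to absorb $K$ into the $O(\cdot)$ notation. In (7), use $K\le1+R/2+\mathcal E_r$. In (6), $K=O(1)$ unless $\mathcal E_r>RT$, and in that case $\mathrm{Regret}(T)\le2RT\le2\mathcal E_r$ anyway. ∎

**Remark 1.** The side claims of the original paper follow in the same way. For a nondecreasing convex potential $\Phi$ and a scaling $\eta$, split the rounds at any level $a>0$ with $\Phi'(\eta a)>0$. This gives (6) and (7) with

$$K=a+\frac{RT+2\mathcal E_r}{\eta\,\Phi'(\eta a)}.$$

Also, good rounds satisfy $(\gamma c(b_s)-r(b_s))^+\le h_s(b_s)+2\varepsilon^r_s+2\gamma\varepsilon^c_s$. So the clipped metric of Guo et al. (2026, Remark 1) obeys (7) without $D_t$.

## 5 Instantiations: Settings, Results, and Comparisons

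We now apply Corollary 1 to the three settings considered by Guo et al. (2026). We take $\rho\le C$, since otherwise the budget cannot run out.

### 5.1 First-Price Auctions

As in Wang et al. (2023), the highest competing bids are i.i.d., independent of the values, and revealed after each round. Let $F$ be their distribution function, and normalize $v,b\in[0,1]$. Then $r(v,b)=(v-b)F(b)$ and $c(v,b)=bF(b)$, so the cost is context-free.

The empirical distribution function of $m$ samples satisfies $\Pr(\|\hat F_m-F\|_\infty>x)\le2e^{-2mx^2}$ (Massart, 1990). By a union bound, the plug-in confidence bounds satisfy Assumption 1 with $p=1/T$. Both radii can be taken as $1$ in the first round and $\sqrt{\ln(2T^2)/(2t-2)}$ afterwards.

Corollary 1(i) gives $\tilde O((1+\nu^*/\rho)\sqrt T)$ regret against the best feasible fixed bid and $\tilde O(\sqrt T)$ anytime violation. By Corollary 1(ii), the averaged rule attains the same rates against the best feasible bidding policy.

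### 5.2 Bidding across Subcampaigns

In the model of Castiglioni et al. (2025), an action is a vector of bids and its cost is $\sum_jc_j(b_j)$. This cost is context-free, so L2FOB satisfies (1) with any oracle that meets Assumption 1.

### 5.3 Constrained Contextual Bandits

In the model of Guo et al. (2025), costs may depend on the context, and Proposition 1(i) shows that rule (5) can fail. With $\mathcal E_r,\mathcal E_c=\tilde O(\sqrt T)$, the averaged rule achieves the claimed $\tilde O((1+\nu^*/\rho)\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation, because $\sqrt B\le\sqrt{CT}$.

## 6 Conclusion

The analysis of L2FOB reduces to the comparison (8) and a split of the rounds at queue length one. This gives the bounds of Guo et al. (2026) with explicit constants, together with two terms missing from their statement. The terms vanish for context-free costs. For general costs, the averaged rule reduces them to an unavoidable $\sqrt B$ term in the regret.

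## A Related Works

The algorithm and the form of (1) are due to Guo et al. (2026). We keep their split of the regret at the stopping time and their passage from estimated to true violation. The fact that $b^*$ pays no penalty also appears in the proof of their Lemma 3. It rests on the standard observation that optimism keeps the optimum feasible (Agrawal & Devanur, 2014). Vijayan et al. (2025) and Ben Yahmed (2026) use that observation to analyze other algorithms, which solve a constrained program in each round. Our averaged rule is a penalized counterpart of those programs.

The closest technique is the rectified penalty method of Guo et al. (2022b), which builds on Guo et al. (2022a). It controls violation by imposing a floor on the multiplier. It has no contexts or budget stopping, and its violation bound contains an additive $\sqrt T$. L2FOB has no such floor. Our counting step shows that the look-ahead creates a floor of $2T$ after one unit of violation. Bounding a queue through its behavior above a threshold is itself a familiar idea; see, for example, Neely (2010).

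Square-root gaps to a fluid benchmark, as in Proposition 1(ii), are classical; see Arlotto & Gurvich (2019). To our knowledge, the drift-free analysis of L2FOB, the use of (8) at $b=b_t$, and Proposition 1(i) are new.

## B Comparison Table

| Step | Guo et al. (2026) | This paper |
|---|---|---|
| Decision rule | Convexity lemma, then a joint drift and regret bound (their Lemmas 5 and 1) | Inequality (8) |
| Queue bound | Telescoped potential, second moments and Jensen's inequality (their Lemma 2) | Split at queue length one |
| Oracle failure | Queue-weighted cross terms with $p=T^{-4}$ (their Lemma 3) | At most one bad round in expectation, with $p\le1/T$ |
| Context in the reward | Invalid averaging identity | Inequality (8) at $b=b_t$ |
| Context in the cost | The same identity, with budget exhaustion assumed | Terms $D_t$ and $D$ |

## C Remaining Proofs

### C.1 Proof of Corollary 1

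(i) Here $c(v_t,b_t)=c(b_t)$, so $Z_t=0$ and $D_t=D=0$.

(ii) Both $b_t$ and the event $\{t\le\tau\}$ are determined before $v_t$ is drawn. Hence $Z_t$ is a martingale and $D_t=0$. Its increments are orthogonal, and each conditional variance is at most the corresponding second moment of the cost. The total spend is at most $B+C$, so

$$D^2\le\mathbb E Z_T^2\le\mathbb E\sum_{t\le\tau}c(v_t,b_t)^2\le C(B+C).$$

Substitute into (6) and (7), and absorb $K$ as at the end of Section 4.1. ∎

### C.2 Proof of Proposition 1

In both instances $v_t$ is a fair bit, bids lie in $\mathbb R^+$, and $B=T/2$. The estimates are $\hat r_t=r+1/T$ and $\check c_t=c-1/T$, with all radii equal to $1/T$.

(i) Let $c(v,b)=1$ if $v=\mathbb I\{b\ge1\}$, and $c(v,b)=0$ otherwise. Let $r=1+c$ and $\gamma=3$. Every bid has $c(b)=1/2$ and $r(b)=3/2$. Hence every bid is feasible, $\nu^*=3/2$, and $P_t\equiv0$.

Rule (5) therefore maximizes $r(v_t,b)$, earning $2$ and spending $1$ in each round. It stops at $\tau=T/2$, and

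$$\mathrm{Regret}(T)=\frac{3T}{2}-T=\frac T2,\qquad \mathrm V_{\rm ROI}(T/2)=(3-2)\,\frac T2=\frac T2.$$

Reading $b$ as a policy in (2) and (5) does not help. We still have $\nu^*=3/2$, because $r=1+c$. A constant bid still attains the score $2+1/T$, so every maximizer has reward $2$ and cost $1$ at $v_t$.

(ii) Let $r\equiv1$, $c(v,b)=v$ and $\gamma=1$. Every bid is feasible and $\nu^*=1$, so every rule has regret $\mathbb E[T-\tau]$. Put $S=\sum_{t\le T}v_t$. If $S\ge B$, then $S-B$ ones occur after round $\tau$. Hence $T-\tau\ge(S-B)^+$.

De Moivre's formula for the mean deviation of a binomial variable and the standard bound $\binom{2B}{B}\ge4^B/(2\sqrt B)$ now give

$$\mathrm{Regret}(T)\ge\mathbb E(S-B)^+=\frac B2\binom{2B}{B}4^{-B}\ge\frac{\sqrt B}{4}.\qquad∎$$
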